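# Sharp Regret Rates for Regression at Every Level of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The best achievable regret in squared-loss regression depends on the distance $\Delta$ from the regression function to the model class. Rakhlin, Sridharan and Tsybakov introduced the corresponding minimax problem and gave an upper bound for it. We determine its worst-case order, up to universal constants, for every $\Delta$, every sample size and every bound on the uniform entropy. The answer is a truncated entropy integral, and restricting to proper estimators changes only its upper limit. For entropy $u^{-p}$ with $p>2$, the rate is $n^{-2/(2+p)}+\Delta^{1-2/p}n^{-1/p}$, which is polynomially smaller than the earlier bound throughout the intermediate regime. For proper estimators, this rate is also exact for each individual class with matching fat-shattering dimension, including Hölder balls. Our estimators know neither $\Delta$ nor the design distribution, and their guarantees hold with exponentially high probability. The analysis starts from the approximate Bernstein condition of the squared loss and follows its residual across scales.

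## 1 Introduction

Regression with the squared loss is studied in two ways. Nonparametric statistics assumes that the regression function belongs to a known class $\mathcal F$. Learning theory drops this assumption and bounds the regret, which is the excess loss over the best member of $\mathcal F$. If the uniform entropy of $\mathcal F$ grows like $u^{-p}$ with $p>2$, the first approach gives the rate $n^{-2/(2+p)}$ and the second gives $n^{-1/p}$ [14]. A useful model usually lies between these cases: it is wrong, but only slightly.

Rakhlin, Sridharan and Tsybakov [14, Section 4] formalized this situation. Their *$\Delta$-misspecified regret* is the minimax regret over distributions whose regression function is within $L_2$ distance $\Delta$ of $\mathcal F$. Their upper bound grows like $\Delta^2$ and reaches $n^{-1/p}$ already at $\Delta^2=n^{-1/p}$. To our knowledge, the true order between the two endpoints has not been determined. We therefore ask:

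> How much regret does a misspecification of size $\Delta$ force, and can an estimator attain this amount without knowing $\Delta$?

We answer both parts. Our starting point is the observation that Sahoo, Gaur and Aggarwal [15] use to obtain fast rates for flow matching. If $f^*$ minimizes the squared loss $L$ over an arbitrary class, then every $f$ in that class satisfies the *approximate Bernstein condition*

$$\|f-f^*\|^2\le 2\big(L(f)-L(f^*)\big)+4\varepsilon_{\rm app},\tag{1}$$

where $\varepsilon_{\rm app}$ is the squared approximation error. In [15], the residual is carried through localization and becomes an additive term of order $\varepsilon_{\rm app}$. We instead use it to decide which scales of the class contribute to the regret.

**The residual at coarse and fine scales.** Let $H$ bound the entropy, and let $\varepsilon$ solve $H(\varepsilon)\approx n\varepsilon^2$. At scales above $\varepsilon$, inequality (1) confines a good estimator to a ball of radius $O(\Delta+\varepsilon)$. At a scale $u<\varepsilon$, moving $f^*$ by $u$ changes its loss by $O(\Delta u+u^2)$. Resolving that scale costs $u\sqrt{H(u)/n}$, so it is worthwhile only when $\sqrt{H(u)/n}\lesssim\Delta$. With $r=\max\{\Delta,\varepsilon\}$, we prove that the worst-case minimax regret has order

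$$\int_0^{\varepsilon}\min\Big\{r,\sqrt{H(u)/n}\Big\}\,du\qquad\text{or}\qquad\int_0^{r}\min\Big\{r,\sqrt{H(u)/n}\Big\}\,du .$$

The first expression applies to unrestricted estimators. The second applies to *proper* estimators, whose output must lie in $\mathcal F$.

| Method | Regret divided by $\varepsilon^2$ | Optimal for intermediate $\Delta$ |
|---|---|---|
| Aggregation of leaders [14, Theorem 5] | $\min\{\lambda^2,\ \varepsilon^{-(1-2/p)}\}$ | No |
| Inexact oracle inequality [7], constant optimized | $\lambda$ | No |
| Aggregation over a net [20], radius optimized | $\lambda^{p/(p+1)}$ | No |
| **This work** | $\lambda^{1-2/p}$ | **Yes** |

*Table 1. Bounds for $H(u)=u^{-p}$ with $p>2$, where $\varepsilon=n^{-1/(2+p)}$ and $\lambda=\Delta/\varepsilon\ge1$. The two middle rows are our calculation of what those methods give when $\Delta$ and the design are known.*

Our contributions are as follows.

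- We determine the worst-case $\Delta$-misspecified regret for every entropy bound, for both unrestricted and proper estimators, with no logarithmic gap (Theorem 2).
- We attain both rates simultaneously for all $\Delta$, by penalizing the resolution of a least-squares fit (Algorithm 1).
- We find the optimal remainder in oracle inequalities with leading constant $1+a$. For proper estimators and $p\ne2$, it grows like $a^{-|p-2|/(p+2)}$, in place of the usual $a^{-1}$ (Corollary 1).
- For $p>2$, we show that the proper rate is exact for every class with matching fat-shattering dimension (Theorem 3).

## 2 Preliminaries

Let $(X,Y)\sim P$ and $\eta(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|$ for the norm of $L_2(P_X)$ and $L(g)=\mathbb E(g(X)-Y)^2$. For a sample $S$, the empirical versions of $P$, $\|\cdot\|$ and $L$ are $P_S$, $\|\cdot\|_S$ and $L_S$. The approximation error and the regret are

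$$\varepsilon_{\rm app}=\inf_{f\in\mathcal F}\|f-\eta\|^2,\qquad \mathcal E(g)=L(g)-\inf_{f\in\mathcal F}L(f)=\|g-\eta\|^2-\varepsilon_{\rm app}.$$

For $\Delta\in[0,1]$, the $\Delta$-misspecified regret is

$$V_n(\mathcal F,\Delta)=\inf_{\hat f}\ \sup_{P:\ \varepsilon_{\rm app}\le\Delta^2}\ \mathbb E\,\mathcal E(\hat f).$$

The infimum is over possibly randomized estimators based on $n$ observations. Restricting it to estimators with values in $\mathcal F$ defines $V_n^{\rm pr}(\mathcal F,\Delta)$.

An *entropy profile* is any nonincreasing function $H:(0,\infty)\to[1,\infty)$. Given $H$ and $n$, put

$$h(u)=\min\Big\{1,\sqrt{H(u)/n}\Big\},\qquad \varepsilon=\inf\{u>0:h(u)\le u\},\qquad r=\max\{\Delta,\varepsilon\},$$

$$\Phi(\Delta)=\int_0^\varepsilon\min\{r,h(u)\}\,du,\qquad \Psi(\Delta)=\int_0^r\min\{r,h(u)\}\,du.\tag{2}$$

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

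> **Algorithm 1: Leaders with a resolution penalty**
>
> **Input:** $\mathcal F$, $H$, and independent samples $S_1,S_2,S_3$, each of size $n$.
>
> 1. Take a smallest $2\varepsilon$-net of $\mathcal F$ in $\|\cdot\|_{S_1}$. Partition $\mathcal F$ into cells according to the nearest net point.
> 2. For $0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil$, set $t_j=2^{1-j}\varepsilon$ and $\operatorname{pen}(j)=6\sum_{l=1}^j t_l\sqrt{H(t_l)/n}$.
> 3. In each cell $G$, take a smallest $2t_j$-net $G_j\subseteq G$ in $\|\cdot\|_{S_2}$, using the covariates only. Minimize $L_{S_2}(g)+\operatorname{pen}(j)$ over $j\le J$ and $g\in G_j$. The minimizing function is the *leader* of $G$.
> 4. Using $S_3$, return either the empirical star aggregate $\tilde f$ of the leaders [1], or the leader $\hat f$ with the smallest empirical loss.

**Remark 1.** The division into cells, leaders and aggregation is due to [14], where each leader is an unrestricted least-squares fit in its cell. Steps 2 and 3 are the change that improves the rate. The output $\hat f$ is proper.

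## 3 Assumptions

We work in the setting of [14]. No convexity or margin condition is imposed.

**Assumption 1 (Data).** The observations are i.i.d., $Y\in[0,1]$, and every $f\in\mathcal F$ takes values in $[0,1]$.

**Remark 2.** The design distribution is arbitrary and unknown, and the noise may depend on $X$. As usual, we take suprema and selections to be measurable. This can always be arranged when $\mathcal F$ is countable.

**Assumption 2 (Uniform entropy).** For every finitely supported probability measure $Q$ and every $u>0$, the class $\mathcal F$ is covered by at most $e^{H(u)}$ closed $L_2(Q)$ balls of radius $u$ with centres in $\mathcal F$.

**Remark 3.** The profile may have jumps and need not be polynomial. Every subclass of $\mathcal F$ contains a $2u$-net of itself with at most $e^{H(u)}$ elements, obtained by choosing one of its points from each ball that meets it.

The following elementary properties are proved in Appendix B.

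- **(P1)** We have $n^{-1/2}\le\varepsilon\le1$. Also, $h\ge\varepsilon$ on $(0,\varepsilon)$ and $h\le\varepsilon$ on $(\varepsilon,\infty)$. If $\varepsilon<1$, then $H(2\varepsilon)\le n\varepsilon^2$.
- **(P2)** The functions $\Phi$ and $\Psi$ are nondecreasing, $\varepsilon^2\le\Phi\le r\varepsilon$, and $\Psi\ge\max\{\Phi,r/\sqrt n\}$.
- **(P3)** If $h$ is replaced by a function $h'\le Kh$ of the same form, with $K\ge1$, then $\Phi$ and $\Psi$ increase by a factor of at most $K^2$.

If $\varepsilon=1$, then $\Phi=\Psi=1$ and the upper bounds are trivial. In their proofs we assume $\varepsilon<1$.

## 4 Main Result

We first recall the earlier bound. We then split the regret of Algorithm 1 into a fine-scale and a coarse-scale part, and state the theorem.

### 4.1 Prior Result

**Theorem 1 ([14, Theorem 5]).** *Suppose that the uniform entropy of $\mathcal F$ is $O(u^{-p})$ with $p>2$. Then*

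$$V_n(\mathcal F,\Delta)\lesssim\min\Big\{\max\{n^{-2/(2+p)},\Delta^2\},\ n^{-1/p}\Big\}.$$

### 4.2 Error Decomposition

Fix $f^*\in\mathcal F$ with $\mathcal E(f^*)\le1/n$. Let $\mathcal A$ be the set of leaders, and let $\hat g$ be the leader of the cell that contains $f^*$.

**Proposition 1.** *For every function $f$,*

$$\mathcal E(f)\le\underbrace{L(f)-\min_{g\in\mathcal A}L(g)}_{\text{coarse scales}}+\underbrace{L(\hat g)-L(f^*)}_{\text{fine scales}}+\frac1n .$$

This follows from $\min_{\mathcal A}L\le L(\hat g)$. No multiple of $\varepsilon_{\rm app}$ is lost at this step.

### 4.3 Our Main Result

**Theorem 2 (Regret at every level of misspecification).** *Let $H$ be any entropy profile.*

*(i) Under Assumptions 1 and 2, for $n\ge3$ there are estimators $\tilde f$ and $\hat f\in\mathcal F$, defined from $\mathcal F$, $H$ and the sample alone, with the following property. For every $P$ with $\varepsilon_{\rm app}\le\Delta^2$ and every $x\ge1$, with probability at least $1-e^{-x}$,*

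$$\mathcal E(\tilde f)\le C\Big(\Phi(\Delta)+\frac xn\Big),\qquad \mathcal E(\hat f)\le C\Big(\Psi(\Delta)+\Delta\sqrt{\frac xn}+\frac xn\Big).$$

*(ii) There is a single countable class $\mathcal F_H$ satisfying the assumptions such that, for all $n\ge1$ and $\Delta\in[0,1]$,*

$$V_n(\mathcal F_H,\Delta)\ge c\,\Phi(\Delta),\qquad V_n^{\rm pr}(\mathcal F_H,\Delta)\ge c\,\Psi(\Delta).$$

*Consequently, with suprema over the classes that satisfy the assumptions, and with universal constants,*

$$\sup_{\mathcal F}V_n(\mathcal F,\Delta)\asymp\Phi(\Delta),\qquad \sup_{\mathcal F}V_n^{\rm pr}(\mathcal F,\Delta)\asymp\Psi(\Delta).$$

*Proof.* Part (ii) is proved in Appendix D. We deduce part (i) from Propositions 2 and 3 of Section 5.

Since $\lfloor n/3\rfloor\ge n/5$, property (P3) allows us to work with three samples of size $n$. A failure probability of $Ce^{-x}$ suffices, because $x$ can be increased by a constant.

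Proposition 3 bounds the fine-scale term by $C(\Phi+x/n)$. By (P1), we have $\log|\mathcal A|\le n\varepsilon^2$. Conditionally on $S_1,S_2$, the aggregation inequality (T3) in Appendix B bounds the coarse-scale term of $\tilde f$ by $C(\varepsilon^2+x/n)$. This proves the first inequality.

For $\hat f$, apply Proposition 2 conditionally on $S_1,S_2$. The fine-scale bound and (P2) give

$$b^2:=\min_{g\in\mathcal A}\|g-\eta\|^2\le C(r^2+x/n).$$

Hence the quantity $s$ in Proposition 2 is at most $C(r+\sqrt{x/n})$. The function $\phi$ in that proposition is concave, with $\phi(t)\le\varepsilon t$ and $\phi(r)\le\Psi$. The coarse-scale term is therefore at most

$$C\Big(\Psi+(\Delta+\varepsilon)\sqrt{x/n}+x/n\Big).$$

Since $\varepsilon\sqrt{x/n}\le\varepsilon^2+x/n$, the second inequality follows.

Integrating the tails and using (P2) gives $\mathbb E\,\mathcal E(\tilde f)\le C\Phi$ and $\mathbb E\,\mathcal E(\hat f)\le C\Psi$. ∎

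**Remark 4.** The lower bounds remain valid if the estimator is given $\Delta$ and $P_X$. They also remain valid if $\eta$ must be within $\Delta$ of the class in $L_\infty(P_X)$.

## 5 Statistical Error

This section treats the two terms in Proposition 1. The approximation error enters the first through the radius of localization. It enters the second as the size of a multiplier.

### 5.1 Approximate Bernstein condition

**Lemma 1 ([15, Lemma 1]).** *Let $g^*$ minimize $L$ over a class $\mathcal A$, and let $b=\|g^*-\eta\|$. Every $g\in\mathcal A$ satisfies*

$$\|g-g^*\|^2\le2\big(L(g)-L(g^*)\big)+4b^2.$$

*Proof.* We have $\|g-g^*\|^2\le2\|g-\eta\|^2+2b^2$ and $\|g-\eta\|^2=L(g)-L(g^*)+b^2$. ∎

### 5.2 Localization at coarse scales

Define $\phi(t)=\int_0^t\min\{\varepsilon,h(u)\}\,du$.

**Proposition 2.** *Let $\mathcal A\subseteq\mathcal F$ be fixed, with $\log|\mathcal A|\le n\varepsilon^2$, and let $g^*$ and $b$ be as in Lemma 1. Let $\hat f$ minimize $L_S$ over $\mathcal A$, where $|S|=n$. For $x\ge1$, put $s=b+\varepsilon+\sqrt{x/n}$. With probability at least $1-2e^{-x}$,*

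$$L(\hat f)-L(g^*)\le C\Big(\phi(s)+s\sqrt{x/n}\Big).$$

The proof, in Appendix C.1, carries the residual $4b^2$ through peeling, as in [15]. The residual is used only to show that $\|\hat f-g^*\|\le Cs$. The regret is then bounded by the local complexity at that radius, which can be far smaller than $b^2$.

### 5.3 Adaptive resolution at fine scales

Put $w=f^*-\eta$ and $\xi=Y-\eta(X)$. For $v=g-f^*$, expanding the squares gives

$$L(g)-L(f^*)=\|v\|^2+2P(wv),\tag{3}$$

$$L_S(g)-L_S(f^*)=\|v\|_S^2+2P_S(wv)-2P_S(\xi v).\tag{4}$$

Inside a cell, the quadratic terms are of order $\varepsilon^2$. The difficulty is that an empirical net at a scale below $\varepsilon$ need not be a population net at that scale. We avoid such a comparison by treating the two linear terms differently.

The noise term $P_S(\xi v)$ is controlled conditionally on the covariates. It involves only the nets, and the penalty pays for it. The design term $(P-P_S)(wv)$ is controlled over the whole cell. This is affordable because the multiplier $w$ has norm $O(r)$.

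**Proposition 3.** *If $\varepsilon_{\rm app}\le\Delta^2$ and $x\ge1$, then with probability at least $1-12e^{-x}$,*

$$L(\hat g)-L(f^*)\le C\big(\Phi(\Delta)+x/n\big).$$

The proof is in Appendix C.2.

## 6 Entropy-Dependent Rates

In this section, constants may depend on $p$. Write $\lambda=\max\{1,\Delta/\varepsilon\}$.

**Proposition 4.** *The rates in Theorem 2 have the following orders. The profiles are given on $(0,1]$ and extended as constants, and $1\le v\le n$.*

| $H(u)$ | $\varepsilon^2$ | Unrestricted: $\Phi$ | Proper: $\Psi$ |
|---|---|---|---|
| $v$ | $v/n$ | $\varepsilon^2$ | $\varepsilon^2\lambda$ |
| $v\log(e/u)$ | $(v/n)\log(en/v)$ | $\varepsilon^2$ | $r\sqrt{v\log(e/r)/n}$ |
| $u^{-p}$, $p<2$ | $n^{-2/(2+p)}$ | $\varepsilon^2$ | $\varepsilon^2\lambda^{1-p/2}$ |
| $u^{-2}$ | $n^{-1/2}$ | $\varepsilon^2\log(e\lambda)$ | $\varepsilon^2\log(e\lambda)$ |
| $u^{-p}$, $p>2$ | $n^{-2/(2+p)}$ | $\varepsilon^2\lambda^{1-2/p}$ | $\varepsilon^2\lambda^{1-2/p}$ |

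*Proof.* The first two rows follow from $\int_0^t\sqrt{H(u)}\,du\asymp t\sqrt{H(t)}$. For $H(u)=u^{-p}$, the minimum in (2) equals $r$ up to $u=\varepsilon\lambda^{-2/p}$. Substituting $u=\varepsilon z$ gives

$$\Phi=\varepsilon^2\Big(\lambda^{1-2/p}+\int_{\lambda^{-2/p}}^1z^{-p/2}\,dz\Big).$$

The same formula with upper limit $\lambda$ gives $\Psi$. ∎

For example, take $p=4$ and $\Delta=n^{-1/8}$. Theorem 1 gives $n^{-1/4}$, the same bound as for arbitrary misspecification. The true rate is $n^{-5/16}$.

Because the estimators do not depend on $\Delta$, we can also determine the cost of moving the leading constant of an oracle inequality towards one.

**Corollary 1.** *Let $H(u)=\max\{1,u^{-p}\}$ with $p\ne2$, and let $0<a\le1$. Then*

$$\sup_{\mathcal F}\ \inf_{\hat f\ \rm proper}\ \sup_P\Big\{\mathbb E\|\hat f-\eta\|^2-(1+a)\varepsilon_{\rm app}\Big\}\asymp\min\Big\{a^{-\frac{|p-2|}{p+2}}\,n^{-\frac2{p+2}},\ n^{-\frac1{\max\{p,2\}}}\Big\}.$$

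*For $p>2$, the same holds for unrestricted estimators.*

*Proof.* Put $\beta=1-\min\{p/2,2/p\}$. By Theorem 2 and Proposition 4, the left side lies between two expressions of the form

$$\varepsilon^2\sup_{0\le z\le1/\varepsilon}\big(K\max\{1,z\}^\beta-az^2\big),$$

with constants $K>0$ depending only on $p$.

For $z\ge1$, the bracket is positive only if $z^{2-\beta}\le K/a$. At $z=\min\{(K/2a)^{1/(2-\beta)},1/\varepsilon\}$, it is at least $Kz^\beta/2$. The supremum therefore has order $\min\{a^{-\beta/(2-\beta)},\varepsilon^{-\beta}\}$. Finally, $\beta/(2-\beta)=|p-2|/(p+2)$ and $\varepsilon^{2-\beta}=n^{-1/\max\{p,2\}}$. For $p>2$, we have $\Phi\asymp\Psi$, which gives the last assertion. ∎

Theorem 2 concerns the hardest class with a given entropy. For proper estimators and $p>2$, the rate also holds class by class. Recall that points $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are numbers $s_i$ such that, for each $\sigma\in\{\pm1\}^m$, some $f_\sigma\in\mathcal F$ satisfies $\sigma_i(f_\sigma(x_i)-s_i)\ge\gamma$ for all $i$.

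**Theorem 3.** *Let $p>2$, $A\ge1$ and $b_0>0$. Suppose that $\mathcal F$ takes values in $[1/4,3/4]$ and satisfies Assumption 2 with $H(u)=\max\{1,Au^{-p}\}$. Suppose also that, for every $m$, some $m$ points are $b_0m^{-1/p}$-shattered. Then for all $n\ge3$ and $\Delta\in[0,1]$,*

$$V_n^{\rm pr}(\mathcal F,\Delta)\asymp n^{-2/(2+p)}+\Delta^{1-2/p}n^{-1/p},$$

*with constants depending only on $p$, $A$ and $b_0$.*

The proof is in Appendix E.

**Remark 5.** Consider the functions $[0,1]^d\to[1/4,3/4]$ with $s$-Hölder norm at most one, where $d>2s$. The classical entropy bound and disjoint bump functions verify the hypotheses with $p=d/s$. The proper regret of this class is therefore of order $n^{-2s/(2s+d)}+\Delta^{1-2s/d}n^{-s/d}$.

## 7 Conclusion

The worst-case $\Delta$-misspecified regret is given by the integrals in (2), and adapting to $\Delta$ costs only a constant factor. For entropy exponent $p<2$, misspecification changes the rate only for proper estimators. For $p>2$, it changes the rate for all estimators, by the factor $\lambda^{1-2/p}$.

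The lower bound for unrestricted estimators concerns the hardest class with a given entropy, and particular classes may be easier. Algorithm 1 also searches over nets and is not computationally efficient. Finding efficient versions for structured classes is a natural next step.

# Appendix

## A Related Work

The closest work is [14], which supplies the problem and the three-stage form of the estimator. The well-specified rate $\varepsilon^2$ is classical [20]. The upper bounds at the two endpoints, and the unrestricted rates for $p<2$ and for logarithmic entropy, appear in [14]; see also [12]. Our contribution concerns the dependence on $\Delta$. For $p>2$, plain least squares can be suboptimal even at $\Delta=0$ [4], which is why we limit the resolution of the fit.

**Aggregation and proper estimation.** The rate $(\log M)/n$ for aggregating $M$ functions is established in [17, 1, 9]. Slow rates for proper learning of nonconvex classes go back to [10]. Remainders that grow with the approximation error of a finite class appear in [8], and the upper bound $\Delta\sqrt{(\log M)/n}+(\log M)/n$ follows from standard inexact oracle inequalities [7]. Inequality (1) is elementary. We take from [15] its use as a Bernstein condition with a residual.

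**Other measures of difficulty.** Optimistic rates [16] depend on $\inf_{\mathcal F}L$, which includes the noise variance. They do not improve with $\Delta$ when the noise has constant size. Recent work on misspecification studies absolute-error guarantees [11] and logarithmic loss [19].

**Techniques.** Our penalty combines model selection over sieves [2] with chaining. Chaining is used inside a forecaster in [6]. Lemma 2 is a variant of [7, Theorem 11.2], and the change of measure in Lemma 3 is a standard use of uniform entropy [18]. The lower bound in Appendix D rests on the all-or-nothing phenomenon for orthogonal signals [13]: below the identification threshold, the posterior mean is almost uninformative.

## B Consequences of the Entropy Assumption

*Proof of (P1)–(P3).* Since $n^{-1/2}\le h\le1$, the same bounds hold for $\varepsilon$.

If $u\le u'<\varepsilon$, then $h(u)\ge h(u')>u'$. Letting $u'\uparrow\varepsilon$ gives $h(u)\ge\varepsilon$. If $\varepsilon<u'\le u$, then $h(u)\le h(u')\le u'$. Letting $u'\downarrow\varepsilon$ gives $h(u)\le\varepsilon$. This proves (P1), and (P2) follows from (P1) and (2).

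If $h'\le Kh$, then $h'(u)\le K\varepsilon<u$ for $u>K\varepsilon$, so $\varepsilon'\le K\varepsilon$. Thus the integrand and the upper limit in (2) each grow by a factor of at most $K$. The integrand is nonincreasing, which gives (P3). ∎

Besides Hoeffding's and Bernstein's inequalities, symmetrization and contraction [5], we use three standard results. Below, $\sigma_i$ are independent uniform signs.

**(T1) Talagrand's inequality** [3, Theorem 2.1]. Let a class of functions $q$ contain zero and satisfy $|q|\le1$ and $Pq^2\le v$. Put $W=\sup_q(P-P_S)q$, where $|S|=n$. With probability at least $1-e^{-y}$,

$$W\le2\mathbb EW+C\big(\sqrt{vy/n}+y/n\big).$$

See also [5, Chapter 12].

**(T2) Truncated Dudley bound** [16]. Let $T\subset\mathbb R^m$ contain zero and have radius at most $D$ in the norm $\|z\|_m^2=m^{-1}\sum_iz_i^2$. Let $N(t)$ be its covering numbers in this norm. Then

$$\mathbb E\sup_{z\in T}\frac1m\sum_i\sigma_iz_i\le C\int_0^D\min\Big\{1,\sqrt{\log N(t)/m}\Big\}\,dt .$$

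This is the usual bound $C\alpha+Cm^{-1/2}\int_\alpha^D\sqrt{\log N}$, with $\alpha$ chosen where $\log N$ crosses $m$.

**(T3) Aggregation** [1]. For any finite set $\mathcal A$ of $[0,1]$-valued functions, the empirical star aggregate from $n$ observations satisfies

$$L(\tilde f)\le\min_{\mathcal A}L+C(\log|\mathcal A|+x)/n$$

with probability at least $1-e^{-x}$, for every $x\ge1$.

**Lemma 2 (Comparison of norms).** *Fix $f_0\in\mathcal F$, let $|S|=n$, and put*

$$Z=\sup_{f\in\mathcal F}\big|\,\|f-f_0\|_S-\|f-f_0\|\,\big|.$$

*Then $\Pr(Z>8\varepsilon+\sqrt{2x/n})\le3e^{-x}$ for all $x>0$. In particular, $\mathbb EZ\le C\varepsilon$.*

*Proof.* Let $S'$ be an independent copy of $S$, and condition on the unordered pairs $\{X_i,X_i'\}$. For a fixed $v$ with $|v|\le1$, the number $T^2=\|v\|_S^2+\|v\|_{S'}^2$ is then fixed.

The difference $\|v\|_S^2-\|v\|_{S'}^2$ is a Rademacher sum whose squared coefficients add up to at most $T^2/n$. With probability at least $1-2e^{-y}$, its absolute value is at most $T\sqrt{2y/n}$. Since $\|v\|_S+\|v\|_{S'}\ge T$, this implies $|\|v\|_S-\|v\|_{S'}|\le\sqrt{2y/n}$.

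Take a $2\varepsilon$-net of $\mathcal F$ for the pooled sample, of size at most $e^{n\varepsilon^2}$. Apply the preceding bound to $v=f-f_0$ for each net point $f$, with $y=n\varepsilon^2+x$. Passing from a function to its net point changes the two norms by at most $4\varepsilon$ in total. Hence, with probability at least $1-2e^{-x}$,

$$\sup_f\big|\,\|f-f_0\|_S-\|f-f_0\|_{S'}\big|\le6\varepsilon+\sqrt{2x/n}.\tag{5}$$

For fixed $v$ with $\|v\|>0$,

$$\mathbb E\big(\|v\|_{S'}-\|v\|\big)^2\le\frac{\operatorname{Var}(v^2)}{n\|v\|^2}\le\frac1n.$$

Thus $|\|v\|_{S'}-\|v\||\le2\varepsilon$ with probability at least $3/4$, and this is also true when $\|v\|=0$. Whenever $Z>8\varepsilon+\sqrt{2x/n}$, apply this to a function witnessing that inequality. Then (5) fails with conditional probability at least $3/4$. The probability in the statement is therefore at most $\frac83e^{-x}$. ∎

**Lemma 3 (Small multipliers).** *Fix points $x_1,\dots,x_m$ and $w\in[-1,1]^m$, and put $\rho=\|w\|_m$. Let $f_0\in G\subseteq\mathcal F$, and suppose that $\|g-f_0\|_m\le D$ for all $g\in G$. Then*

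$$\mathbb E_\sigma\sup_{g\in G}\frac1m\sum_i\sigma_iw_i(g-f_0)(x_i)\le C\rho\int_0^{\min\{1,D/\rho\}}\min\Big\{1,\sqrt{\tfrac{H(u)}m},\sqrt{\tfrac{\log|G|}m}\Big\}\,du .$$

*The right side is read as zero when $\rho=0$, and $|G|$ may be infinite.*

*Proof.* Let $Q$ give mass $w_i^2/(m\rho^2)$ to $x_i$. Then $\|w(g-g')\|_m=\rho\|g-g'\|_{L_2(Q)}$. By Remark 3, the set $\{w(g-f_0):g\in G\}$ has log covering number at most $\min\{H(t/2\rho),\log|G|\}$ at scale $t$. Its radius is at most $\min\{\rho,D\}$. Apply (T2) and substitute $t=2\rho u$. ∎

## C Proofs of the Statistical Error Bounds

### C.1 Proof of Proposition 2

Let $q_g=(g(X)-Y)^2-(g^*(X)-Y)^2$. Then $|q_g|\le1$ and $Pq_g^2\le4\|g-g^*\|^2$. For $t\ge\varepsilon$, put

$$\mathcal A_t=\{g\in\mathcal A:\|g-g^*\|\le t\},\qquad W(t)=\sup_{g\in\mathcal A_t}(P-P_S)q_g .$$

Let $D_t=\sup_{g\in\mathcal A_t}\|g-g^*\|_S$. Lemma 2 gives $\mathbb ED_t\le t+C\varepsilon\le Ct$. Symmetrization, contraction, Lemma 3 with $w\equiv1$, and concavity of $\phi$ now give

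$$\mathbb EW(t)\le C\,\mathbb E\phi(D_t)\le C\phi(t).$$

Set $B=\phi(s)+s\sqrt{x/n}$, and note that $B\le s^2$. Apply (T1) with $t=2^ks$ and $y=x+k\le(k+1)x$. With probability at least $1-2e^{-x}$,

$$W(2^ks)\le C2^k(k+1)B\qquad\text{for all integers }k\ge0.$$

Work on this event, and let $k$ be the smallest index with $\hat f\in\mathcal A_{2^ks}$. Since $P_Sq_{\hat f}\le0$,

$$L(\hat f)-L(g^*)\le C2^k(k+1)B.\tag{6}$$

If $k\ge1$, then Lemma 1, together with $b\le s$ and $B\le s^2$, yields

$$4^{k-1}s^2<\|\hat f-g^*\|^2\le C2^k(k+1)s^2 .$$

So $k$ is bounded by a universal constant, and (6) proves the proposition. ∎

### C.2 Proof of Proposition 3

Let $G$ be the cell containing $f^*$. Write $S=S_2$ and $\zeta=\varepsilon+\sqrt{x/n}$. We have $\zeta^2\le2(\Phi+x/n)$ and $\|w\|\le\Delta+n^{-1/2}\le2r$.

**Step 1: the size of the cell.** Put

$$D=\sup_{g\in G}\|g-f^*\|,\qquad D_S=\sup_{g\in G}\|g-f^*\|_S.$$

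The cell has diameter at most $4\varepsilon$ in $\|\cdot\|_{S_1}$. Apply Lemma 2 to $S_1$ and to $S$, and Bernstein's inequality to $w^2$. Outside an event of probability $7e^{-x}$,

$$D\le12\zeta,\qquad D_S\le20\zeta,\qquad\|w\|_S\le C\big(r+\sqrt{x/n}\big).\tag{7}$$

Lemma 2 also gives $\mathbb E[D_S\mid S_1]\le D+C\varepsilon$.

**Step 2: the design term.** Let $W=\sup_{g\in G}(P-P_S)\big(w(g-f^*)\big)$. Since $h\le\varepsilon$ on $(\varepsilon,\infty)$, every $\rho>0$ satisfies

$$\rho\int_0^{D_S/\rho}h\le\rho\int_0^\varepsilon h+\varepsilon D_S.$$

Use symmetrization and Lemma 3 with $\rho=\|w\|_S$. As $\mathbb E\|w\|_S\le2r$, we get

$$\mathbb E[W\mid S_1]\le C\Big(r\int_0^\varepsilon h+\varepsilon D+\varepsilon^2\Big)\le C(\Phi+\varepsilon D).$$

The last step uses $rh\le\min\{r,h\}$, which holds because $r,h\le1$.

The functions defining $W$ have second moments at most $D^2$. By (T1), on (7) and outside a further event of probability $e^{-x}$,

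$$W\le C(\Phi+\zeta^2).\tag{8}$$

**Step 3: the noise term.** Condition on $S_1$ and the covariates of $S$. The nets are now fixed, and $|G_l|\le e^{H(t_l)}$. The variables $\xi_i$ are independent and centred, and each lies in an interval of length one. For fixed $v$, Hoeffding's inequality gives

$$2|P_S(\xi v)|\le\|v\|_S\sqrt{2y/n}$$

with probability at least $1-2e^{-y}$.

For $l\ge1$, link each element of $G_l$ to a nearest element of $G_{l-1}$. Such a link has length at most $2t_{l-1}=4t_l$. Link each element of $G_0$ to $f^*$. Such a link has length at most $D_S$.

Apply the inequality to all links from level $l$, with $y=H(t_l)+l+x$. The total failure probability is at most $4e^{-x}$. Recall that $H(t_0)\le n\varepsilon^2$. Summing along the links and using (7), we find that for all $j\le J$ and $g\in G_j$,

$$
\begin{aligned}
2\big|P_S(\xi(g-f^*))\big|&\le\sqrt2\,D_S\,\zeta+6\sum_{l=1}^jt_l\sqrt{\frac{H(t_l)+l+x}n}\\
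&\le\operatorname{pen}(j)+C\zeta^2 .
\end{aligned}\tag{9}
$$

**Step 4: comparison with any resolution.** Let $\hat\jmath$ be the level at which $\hat g$ is selected. By (3), (4) and (7)–(9),

$$
\begin{aligned}
L(\hat g)-L(f^*)&\le D^2+2W+L_S(\hat g)-L_S(f^*)+2P_S\big(\xi(\hat g-f^*)\big)\\
&\le C(\Phi+\zeta^2)+L_S(\hat g)+\operatorname{pen}(\hat\jmath)-L_S(f^*).
\end{aligned}
$$

For any $j\le J$, choose $g_j\in G_j$ with $\|g_j-f^*\|_S\le2t_j$. By (4), the Cauchy–Schwarz inequality and (9),

$$L_S(g_j)-L_S(f^*)\le4t_j^2+4t_j\|w\|_S+\operatorname{pen}(j)+C\zeta^2 .$$

The leader minimizes the penalized loss, and $t_j\le2\varepsilon$. Therefore

$$L(\hat g)-L(f^*)\le C\big(\Phi+\zeta^2+rt_j+\operatorname{pen}(j)\big)\qquad\text{for every }j\le J.\tag{10}$$

**Step 5: choice of resolution.** Let $j\le J$ be the largest index such that $\sqrt{H(t_l)/n}\le r$ for all $1\le l\le j$. The value $j=0$ is allowed. Since $t_1=\varepsilon$ and $h$ is nonincreasing,

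$$\operatorname{pen}(j)=6\sum_{l=1}^jt_l\min\{r,h(t_l)\}\le12\sum_{l=1}^j\int_{t_{l+1}}^{t_l}\min\{r,h\}\le12\Phi .$$

If $j=J$, then $rt_j\le2\varepsilon^2\le2\Phi$. Otherwise $h\ge r$ on $(0,t_{j+1}]$, and $rt_j=2rt_{j+1}\le2\Phi$. Substituting in (10) completes the proof. ∎

## D Information-Theoretic Lower Bound

We prove Theorem 2(ii). The regression function has one hidden index at each scale. Each signal is too weak for its index to be identified, while the best member of the class uses every index correctly.

### D.1 The class

For $j\ge0$, put $N_j=2^{4^j}$ and

$$u_j=\sup\{u\in(0,1]:H(u)\ge4^j\},$$

with $\sup\emptyset=0$. Then $u_0=1$ and $(u_j)$ is nonincreasing. By (P1),

$$2^j\le\varepsilon\sqrt n\quad\Longrightarrow\quad u_j\ge\varepsilon.\tag{11}$$

Call a finitely supported nonnegative sequence $\theta$ *admissible* if $\sum_{j\ge k}\theta_j\le u_k/2$ for all $k$. A point of the domain is a pair $(\theta,\chi)$, where $\theta$ is admissible and $\chi=(\chi_{j,i})_{j\ge0,\,i\le N_j}$ is an array of signs. The class $\mathcal F_H$ consists of the functions

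$$f_{\mathbf i}(\theta,\chi)=\frac12+\sum_j\theta_j\chi_{j,i_j},$$

where $1\le i_j\le N_j$ and $i_j=1$ for all large $j$. It is countable, and its members take values in $[0,1]$.

To verify Assumption 2, fix $u>0$ and let $k$ be the largest integer with $4^k\le H(u)$. Then $u_{k+1}\le u$. Two functions whose indices agree up to level $k$ differ everywhere by at most $u_{k+1}$. The logarithm of the number of such initial index sequences is

$$(\log2)\sum_{j\le k}4^j\le4^k\le H(u).$$

### D.2 The distributions

Fix an admissible $\theta$ and numbers $0\le a_j\le2^j/(8\sqrt n)$, both supported on the levels with $2^j\le\sqrt n$. At these levels, draw independent uniform indices $I_j\in\{1,\dots,N_j\}$. At all other levels, set $I_j=1$.

Let $X=(\theta,\chi)$, with independent uniform signs $\chi_{j,i}$. Let $Y$ be Bernoulli with mean

$$\eta(X)=\frac12+\sum_ja_j\chi_{j,I_j}\in[1/4,3/4].$$

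Let $\pi_j$ be the posterior probability vector of $I_j$ given the sample, and put $q_j=\mathbb E\sum_i\pi_{j,i}^2$.

**Lemma 4.** *If $2^j\le\sqrt n$, then $q_j\le\exp(-4^j/2)$.*

*Proof.* By Jensen's inequality, revealing all the other indices can only increase $q_j$. Condition on them. Let $p_i$ be the density of the sample when $I_j=i$, and write $N=N_j$. The inequality between the arithmetic and harmonic means bounds the conditional value of $q_j$:

$$\frac1N\int\frac{\sum_ip_i^2}{\sum_lp_l}\le\frac1{N^3}\sum_{i,l}\int\frac{p_i^2}{p_l}.$$

Since $\eta(1-\eta)\ge3/16$, the $\chi^2$-divergence between two of the single-observation laws is at most $\frac{16}3\cdot2a_j^2\le4^j/(6n)$. Thus each integral on the right is at most $e^{4^j/6}$. It follows that $q_j\le e^{4^j/6}2^{-4^j}\le e^{-4^j/2}$. ∎

The functions $\chi_{j,i}$ are orthonormal, and the posterior mean minimizes the Bayes risk. Hence every estimator satisfies

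$$\mathbb E\|\hat f-\eta\|^2\ge\sum_ja_j^2(1-q_j).\tag{12}$$

Likewise, every estimator $\hat\imath_j$ of an index with $2^j\le\sqrt n$ satisfies

$$\Pr(\hat\imath_j=I_j)\le\mathbb E\max_i\pi_{j,i}\le\sqrt{q_j}\le e^{-1/4}.\tag{13}$$

### D.3 The well-specified term

Let $k$ be the largest integer with $2^k\le\varepsilon\sqrt n$. Take

$$\theta_k=a_k=\frac{2^k}{8\sqrt n}\in\Big(\frac{\varepsilon}{16},\frac{\varepsilon}{8}\Big],$$

and set all other coordinates to zero. By (11), $\theta$ is admissible. Here $\varepsilon_{\rm app}=0$, so (12) gives, for all $\Delta$,

$$V_n^{\rm pr}(\mathcal F_H,\Delta)\ge V_n(\mathcal F_H,\Delta)\ge c\varepsilon^2.\tag{14}$$

This proves both lower bounds when $\Delta\le\varepsilon$, since then $\Phi=\Psi=\varepsilon^2$.

### D.4 The misspecified terms

Suppose that $\Delta>\varepsilon$. Let $K$ be the largest integer with $2^K\le\Delta\sqrt n$. For $t\in\{\varepsilon,\Delta\}$ and $j\le K$, set

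$$a_j=\frac{2^j}{8\sqrt n},\qquad v_j=\frac{\min\{u_j,t\}}{16},\qquad\theta_j=v_j-v_{j+1},$$

where $v_{K+1}=0$. Set $a_j=\theta_j=0$ for $j>K$.

The tail sums of $\theta$ are the numbers $v_j$, so $\theta$ is admissible. Moreover, almost surely,

$$|f_{\mathbf I}-\eta|\le\sum_ja_j+v_0\le\frac\Delta4+\frac\Delta{16}.$$

In particular, $\varepsilon_{\rm app}\le\Delta^2$ for every value of the hidden indices.

Summation by parts gives

$$
\begin{aligned}
\sum_ja_j\theta_j\ge\frac12\sum_{j\le K}a_jv_j&=\frac1{256}\int_0^t\sum_{j\le K}\frac{2^j}{\sqrt n}\mathbf 1\{u\le u_j\}\,du\\
&\ge\frac1{512}\int_0^t\min\{\Delta,h(u)\}\,du .
\end{aligned}\tag{15}
$$

For the last inequality, fix $u$ and take the largest $j\le K$ with $4^j\le H(u)$. This index satisfies $u\le u_j$ and $2^{j+1}/\sqrt n>\min\{\Delta,h(u)\}$.

**Proper estimators.** Take $t=\Delta$. By orthonormality,

$$\mathcal E(f_{\mathbf i})=2\sum_ja_j\theta_j\mathbf 1\{i_j\ne I_j\}.$$

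Together, (13) and (15) give $V_n^{\rm pr}(\mathcal F_H,\Delta)\ge c\Psi(\Delta)$.

**Unrestricted estimators.** Take $t=\varepsilon$. If $\theta_j>0$, then either $j=K$ or $u_{j+1}<\varepsilon$. In both cases $2^{j+1}>\varepsilon\sqrt n$, in the second case by (11). Hence $\theta_j\le\varepsilon/16\le a_j$.

Since $\varepsilon_{\rm app}\le\sum_j(a_j-\theta_j)^2$, inequalities (12) and (15) and Lemma 4 give

$$
\begin{aligned}
V_n(\mathcal F_H,\Delta)&\ge\sum_j\big(2a_j\theta_j-\theta_j^2-a_j^2q_j\big)\\
&\ge\frac{\Phi(\Delta)}{512}-\frac1{64n}\sum_{j\ge0}4^je^{-4^j/2}\ \ge\ \frac{\Phi(\Delta)}{512}-\frac{\varepsilon^2}{32}.
\end{aligned}
$$

By (14), $\varepsilon^2\le CV_n(\mathcal F_H,\Delta)$. Therefore $\Phi(\Delta)\le CV_n(\mathcal F_H,\Delta)$. ∎

## E Lower Bound for Individual Classes

We prove Theorem 3. Constants here may depend on $p$, $A$ and $b_0$. The upper bound follows from Theorem 2, Proposition 4 and (P3).

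**Step 1: a shattered family in a small ball.** Fix $m$, put $\gamma=b_0m^{-1/p}$, and let $P_X$ be uniform on $m$ points that are $\gamma$-shattered. The class is covered by at most $e^{m/10}$ balls of radius $R=(10A/m)^{1/p}$; if $R>1$, one ball suffices. One of these balls, with centre $f_0\in\mathcal F$, contains $f_\sigma$ for at least $2^me^{-m/10}$ sign vectors $\sigma$.

Hoeffding's inequality gives $\sum_{i<m/4}\binom mi\le2^me^{-m/8}$. By the Sauer–Shelah lemma, these sign vectors therefore shatter a set $I$ of at least $m/4$ coordinates. So for each $\tau\in\{\pm1\}^I$ there is $g_\tau\in\mathcal F$ with

$$\|g_\tau-f_0\|\le R,\qquad\tau_i\big(g_\tau(x_i)-s_i\big)\ge\gamma\quad(i\in I).\tag{16}$$

**Step 2: the well-specified term.** The Gilbert–Varshamov bound provides at least $e^{m/32}$ vectors $\tau$ at pairwise Hamming distance at least $m/16$. By (16), the corresponding functions are $\gamma/2$-separated.

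With Bernoulli responses, the pairwise Kullback–Leibler divergences between the sample laws are at most $\frac{64}3nR^2$. Take $m=\lceil Mn^{p/(p+2)}\rceil$, with a constant $M$ large enough that $\frac{64}3nR^2+\log2\le m/64$. Fano's inequality gives, for all $\Delta$,

$$V_n^{\rm pr}(\mathcal F,\Delta)\ge c\gamma^2\ge cn^{-2/(2+p)}.$$

It remains to treat $\Delta\ge\Lambda n^{-1/(2+p)}$, where $\Lambda\ge1$ is a large constant.

**Step 3: the misspecified term.** We use Step 1 again, with a new value of $m$ chosen below. Draw $\sigma$ uniformly from $\{\pm1\}^m$. At $X=x_i$, let $Y=f_0(x_i)+Z/4$, where $Z$ is a sign with mean $\Delta\sigma_i/2$. Then $Y\in[0,1]$ and $\eta=f_0+\delta\sigma$, with $\delta=\Delta/8$. In particular, $\varepsilon_{\rm app}\le\Delta^2$.

The signs outside $I$ are independent of $g_{\sigma_I}$. Hence (16) gives $\mathbb E\langle\sigma,g_{\sigma_I}-f_0\rangle\ge\gamma/4$, where the inner product is that of $L_2(P_X)$. Consequently,

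$$\mathbb E\,\varepsilon_{\rm app}\le\delta^2+R^2-\delta\gamma/2.\tag{17}$$

Let $n_i$ be the number of observations at $x_i$, and let $T_i$ be the sum of their signs $Z$. The posterior mean of $\sigma_i$ is $\bar\sigma_i=\tanh(\kappa T_i)$, where $\kappa=\operatorname{artanh}(\Delta/2)\le\Delta$. Therefore

$$\mathbb E[\bar\sigma_i^2\mid n_i]\le\min\big\{1,\ \Delta^2(n_i+n_i^2\Delta^2/4)\big\}\le2n_i\Delta^2,$$

and $\mathbb E\|\bar\sigma\|^2\le2n\Delta^2/m$.

The law of $\bar\sigma$ is invariant under changing the sign of any coordinate. We may thus condition on $(|\bar\sigma_i|)_i$ and apply Lemma 3 with these multipliers. Since $p>2$, we have $\int_0^1\min\{1,\sqrt{H(u)/m}\}\,du\le Cm^{-1/p}$. It follows that every proper estimator satisfies

$$
\begin{aligned}
\mathbb E\|\hat f-\eta\|^2&\ge\delta^2-2\delta\,\mathbb E\sup_{f\in\mathcal F}\langle\bar\sigma,f-f_0\rangle\\
&\ge\delta^2-C_1\delta\gamma\sqrt{n\Delta^2/m}.
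\end{aligned}\tag{18}
$$

Choose $m=\lceil M'n\Delta^2\rceil$ with $M'=\max\{1,16C_1^2\}$. Subtracting (17) from (18) gives

$$V_n^{\rm pr}(\mathcal F,\Delta)\ge\frac{b_0}{32}\Delta m^{-1/p}-(10A)^{2/p}m^{-2/p}.$$

In the present range, $m^{-1/p}\le n^{-1/(2+p)}\le\Delta/\Lambda$. For large $\Lambda$, the second term is at most half of the first. Finally, $n\Delta^2\ge1$ gives $m\le2M'n\Delta^2$, and so

$$V_n^{\rm pr}(\mathcal F,\Delta)\ge c\,\Delta\,(n\Delta^2)^{-1/p}=c\,\Delta^{1-2/p}n^{-1/p}.\qquad∎$$
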